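# Multiway Fusion with Random Row Weights: Feasible Local Minima with a Constant Expected Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MIXER relaxation of Lusk, Fathian and How fuses $m$ observations from $n$ views by minimizing a quadratic function over a product of simplices. Their main theorem states that every local minimum is binary, distinct and cycle consistent once the penalty weight is at least $m+1$. It gives no bound on accuracy. We strengthen it in two ways. First, if the views have sizes $m_i$, not all equal to one, the least penalty weight that works for all inputs is exactly $\sum_i\min(m_i,2)\le 2n$. Above this value every feasible point is a local minimum, so no accuracy bound is possible there. Our main result removes this obstacle. We clip the affinities, reset the diagonal and penalty coefficients, and multiply the rows by independent random weights in $[1,1+n/2]$. Every local minimum of the resulting quadratic is feasible, and the *worst* one has expected squared Frobenius cost at most $900$ times the global optimum. This holds for every affinity matrix, with no noise model. A local minimum is reached from any feasible start in $O(m^2)$ expected single-row moves. With equal weights, the ratio can be as large as $n/2-1$.

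**Index Terms:** Data association; multiway matching; exact penalties; nonconvex optimization.

## I. Introduction

A system that observes a scene from several viewpoints must decide which of its detections show the same object. The evidence is usually a matrix of noisy pairwise affinities. The decision must be *cycle consistent*, so that matching is transitive. It must also be *distinct*, so that two detections in one view are never identified.

Lusk, Fathian and How [1] pose this task as a mixed-integer quadratic program (MIQP) and relax it to a product of simplices, with a penalty of weight $d$. They prove that for $d\ge m+1$, where $m$ is the number of observations, all local minima are feasible for the MIQP. Their method, MIXER, therefore needs no rounding step.

This theorem does not say whether a local minimum is accurate. We show that it need not be: for $d\ge m+1$, the local minima are precisely the feasible points, whatever the affinities are. Any accuracy must then come from the initialization and the penalty schedule.

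We give a relaxation whose accuracy guarantee depends on neither. It is again quadratic, with the same variables and domain. Its main new ingredient is a random weight on each row. Most weights are close to $1$, but an object seen clearly $s$ times is likely to have an observation with weight of order $s$. That observation draws the object's other observations into one cluster. Since each weight has mean below $2$, erroneous affinities gain little influence on average.

Our contributions are:

- The exact penalty threshold of MIXER, which is at most twice the number of views (Theorem 1).
- A randomly weighted relaxation whose local minima are all feasible, and whose worst local minimum is within a constant factor of optimal in expectation, on every input (Theorem 2).
- A descent method that reaches an exact local minimum in $O(m^3\log m)$ expected arithmetic operations.
- Examples showing that equal weights fail, and that i.i.d. weights with minimum at least $1$ and mean at most $2$ need a range linear in the number of views (Proposition 1).

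### A. Related Work

**Multiway association.** Spectral and convex relaxations have recovery guarantees under random corruption models [2]–[4]. For low-rank relaxations of orthogonal synchronization, all second-order critical points are optimal when the noise is small enough [5], [6]. The closest result to ours is [1, Thm. 1], which covers arbitrary affinities but concerns only feasibility.

**Correlation clustering.** For binary affinities, the MIQP is correlation clustering [7] with cannot-link constraints inside each view, and it is APX-hard [8]. Linear programming gives ratio $3$ for general cannot-link constraints [9], recently improved to $2+\varepsilon$ [10]. Without constraints, local optima under insertion of an arbitrary cluster have ratio $2$, and adaptive edge reweighting does better [11]. These constants are much smaller than ours, and we do not improve them. They concern either one computed partition or a neighborhood of exponential size.

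Moves of a single observation have been studied through simplex relaxations [12] and clustering games [13]. We know of no earlier result that gives a constant ratio for all local optima of such moves by reweighting the observations.

**Techniques.** Our heavy observations play a role similar to the random pivots of [14]. Sampling inversely to degree in order to hit each dense cluster appears in [15]. Treating lightly and heavily corrupted clusters separately goes back to [7]. Adding two single-move inequalities, as in Lemma 4, is the standard argument that twins are clustered together (see [10] for that fact).

## II. Problem Formulation

There are $n\ge2$ nonempty views $\mathcal S_1,\dots,\mathcal S_n$, of sizes $m_i$, which partition the observations $\{1,\dots,m\}$. We write $\mathcal S(a)$ for the view containing $a$. The input is a symmetric affinity matrix $S\in[0,1]^{m\times m}$. The symbol $\mathbf 1$ denotes an all-ones vector or matrix, and $\|\cdot\|_1$ is the sum of absolute entries.

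**Constraints.** Let
$$\Delta=\{U\in\mathbb R_+^{m\times m}:U\mathbf 1=\mathbf 1\},$$
and let $u_a$ be row $a$ of $U$. If $U\in\Delta$ is binary, the supports of its nonzero columns partition the observations into *clusters*. We write $C(a)$ for the cluster of $a$. The association matrix $UU^\top$ is then cycle consistent. A binary $U\in\Delta$, and its association matrix, are *feasible* if no cluster contains two observations from one view.

**Optimization problem.** The MIQP of [1] is
$$\mathrm{OPT}=\min_{U\text{ feasible}}\|UU^\top-S\|_F^2. \tag{1}$$
We call $\|UU^\top-S\|_F^2$ the *cost* of $U$.

## III. Continuous Relaxation and Algorithm

Let $(P_d)_{av}=2$ if $a\ne v$ lie in the same view, and $(P_d)_{av}=0$ otherwise. Define
$$\phi_{\rm orth}(U)=\langle U^\top U,\mathbf 1-I\rangle,\qquad \phi_{\rm dist}(U)=\langle UU^\top,P_d\rangle .$$
MIXER minimizes, over $\Delta$,
$$F(U)=\langle UU^\top,\mathbf 1-2S\rangle+d\big(\phi_{\rm orth}(U)+\phi_{\rm dist}(U)\big). \tag{2}$$
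The factor $2$ in $P_d$ follows the appendices of [1], where their theorem is proved (see Remark 1).

**Theorem 1.** *Suppose some $m_i\ge2$, and let $d^*=\sum_i\min(m_i,2)$.*

1. *If $d\ge d^*$, then for every $S$, every local minimum of $F$ on $\Delta$ is feasible.*
2. *If $0\le d<d^*$, then for some $S$ there is an infeasible strict local minimum.*
3. *If $d>d^*$, then for every $S$, every feasible point is a strict local minimum.*

*Proof.* See Appendix A. ∎

Since $d^*\le\min(m,2n)$, part 1 always improves the threshold $m+1$. Part 3 shows why accuracy requires a change of objective. If $S\ne I$ is itself a feasible association matrix, then $\mathrm{OPT}=0$, yet for $d>d^*$ it is locally optimal to fuse nothing.

**Weighted formulation.** A *working affinity* is a symmetric matrix $T\in[0,1]^{m\times m}$ whose within-view blocks are identity matrices. For problem (1) we use, between different views,
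$$T_{av}=\min\{1,\max\{0,\,2S_{av}-\tfrac12\}\}. \tag{3}$$
This map fixes $0$, $\frac12$ and $1$, so it keeps the three association modes of [1].

Draw independent uniform variables $\zeta_a\in[0,1]$, and set
$$r_a=\min\Big\{n,\sum_vT_{av}\Big\},\qquad \beta_a=\frac{r_a}{2},\qquad \mu_a=1+\beta_a\zeta_a^{\beta_a}. \tag{4}$$
Then $1\le\mu_a\le1+n/2\le n$, and $\mathbb E\mu_a=1+\beta_a/(\beta_a+1)<2$.

With $V=\operatorname{diag}(\mu)U$ and $\eta=1/50$, our relaxation minimizes, over $U\in\Delta$,
$$G(U)=\langle VV^\top,\mathbf 1+I-2T\rangle+\eta\,\phi_{\rm orth}(V)+d\,\phi_{\rm dist}(V). \tag{5}$$
The added identity matrix cancels each observation's affinity to itself.

**Theorem 2.** *Let $T$ be a working affinity and let $d\ge n^2$. Let $\mathcal L$ be the random set of local minima of $G$ on $\Delta$.*

1. *For every draw of the weights, every $U\in\mathcal L$ is binary, distinct and cycle consistent.*
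2. *For every fixed feasible association matrix $A^*$,*
$$\mathbb E\max_{U\in\mathcal L}\|UU^\top-A^*\|_F^2\le416\,\|T-A^*\|_1 .$$
3. *If $T$ is obtained from $S$ by (3), then*
$$\mathbb E\max_{U\in\mathcal L}\|UU^\top-S\|_F^2\le900\,\mathrm{OPT}.$$

*Proof.* See Appendix B. ∎

The maximum is inside the expectation. The bounds therefore apply to any method that finds a local minimum, even if an adversary chooses the starting point after seeing the weights. In terms of the Frobenius norm itself, part 3 is a factor of $30$. Taking $A^*$ to be the ground truth, part 2 bounds the expected number of wrong associations by a constant times the total error in $T$.

**Algorithm.** For a set $X$ of observations, let
$$c_a(X)=\sum_{v\in X\setminus\{a\}}\mu_v\big(1-2T_{av}+d(P_d)_{av}\big). \tag{6}$$
Lemma 2 shows that $U$ is a local minimum of $G$ exactly when it is binary and
$$c_a(C(a))<c_a(X)+\eta\mu_a \tag{7}$$
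for every $a$ and the support $X$, possibly empty, of every column not containing $a$. This gives the following method.

> **Algorithm 1: Weighted fusion**
>
> 1. Form $T$ by (3), draw $\mu$ by (4), and set $d=n^2$.
> 2. Start from any feasible $U$, for example $U=I$.
> 3. While some $a$ violates (7), move $a$ to a column whose support $X$ minimizes $c_a(X)$.
> 4. Return $U$.

**Computational complexity.** A move lowers $G$ by $2\mu_a\big(c_a(C(a))-c_a(X)\big)\ge2\eta$. Put $M=\sum_{a\ne v}\mu_a\mu_v$. Then $G\le M$ at feasible points and $G\ge-M$ on $\Delta$. Hence there are at most $M/\eta$ moves, and $\mathbb E M/\eta\le200m^2$.

A move changes two columns of the table of values (6). With one heap per row, updating the table and finding the next move take $O(m\log m)$ operations. The expected total is $O(m^3\log m)$. By Markov's inequality, the best of $\ell$ independent runs has cost at most $1800\,\mathrm{OPT}$ with probability at least $1-2^{-\ell}$.

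## IV. Worst-Case Examples

The following inputs show why the weights are random and why they range so widely. Take an even $n\ge4$, with one observation per view. Divide the observations into halves $X$ and $X'$. For $1\le j<n/2$, let $S^{(j)}$ be $0$ on the edges of a $j$-regular bipartite graph between the halves, and $1$ elsewhere.

Here $T=S^{(j)}$ and all $r_a$ are equal, so the weights (4) are i.i.d. One large cluster costs $nj$, whereas the split $\{X,X'\}$ costs $n(n/2-j)$.

**Proposition 1.** *Consider $G$ with other weights in place of (4).*

1. *If all weights are $1$, then on $S^{(1)}$ there is a local minimum of cost at least $(n/2-1)\,\mathrm{OPT}$.*
2. *Suppose the weights are i.i.d. in $[1,R]$ with mean at most $2$, and $j=\lceil2\sqrt{nR}\,\rceil<n/2$. Then on $S^{(j)}$, with probability at least $1/2$, there is a local minimum of cost at least $(n/(2j)-1)\,\mathrm{OPT}$.*

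*Proof.* Write $\mu(X)=\sum_{v\in X}\mu_v$. For $a\in X$,
$$c_a(X)=\mu_a-\mu(X)<0=c_a(\emptyset),\qquad c_a(X')\ge2j-\mu(X'),$$
and symmetrically for $a\in X'$. By (7), the split is a local minimum whenever
$$|\mu(X)-\mu(X')|+\max_a\mu_a<2j .$$
This proves part 1.

In part 2, $\mu(X)-\mu(X')$ has mean zero and variance at most $2nR$. By Chebyshev's inequality, its absolute value is below $2\sqrt{nR}$ with probability at least $1/2$. The condition on $j$ gives $R<n$, so $\max_a\mu_a\le\sqrt{nR}$. Finally, $3\sqrt{nR}<2j$. ∎

Within this class of weights, a constant ratio therefore requires $R=\Omega(n)$, the order used in (4).

## V. Conclusion

The feasibility guarantee of MIXER holds down to the threshold $d^*$, and above that threshold local optimality carries no information about the data. The randomly weighted relaxation keeps feasibility and adds a constant-factor bound, in expectation, for its worst local minimum. We have not optimized the constant or evaluated the method experimentally. Determining the best ratio attainable by row weighting remains open.

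## Appendix A: Exact Penalty Threshold

We begin with a test for local minimality that applies to both relaxations.

**Lemma 1.** *Let $H$ be a quadratic function. Call a binary $U\in\Delta$ sharp if, in each row, the entry of $\nabla H(U)$ at the position of the $1$ is strictly smaller than all other entries. Every sharp point is a strict local minimum on $\Delta$. If $H$ is strictly concave on each row's simplex when the other rows are fixed, then every local minimum is binary and sharp.*

*Proof.* At a sharp point, let $\gamma>0$ be the smallest of the gradient gaps. For $U'\in\Delta$,
$$H(U')-H(U)\ge\tfrac\gamma2\|U'-U\|_1-O(\|U'-U\|_1^2),$$
which proves the first claim.

Now assume strict concavity in each row. A nonbinary row lies in the interior of a segment in its simplex, where a strictly concave function has no local minimum. At a binary point that is not sharp, some edge of a row's simplex has nonpositive initial slope and negative curvature. The function decreases along that edge. ∎

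**Proof of Theorem 1.** Let $U$ be binary, and let column $l$ have support $X$. Differentiating (2) gives
$$\tfrac12\nabla F(U)_{al}=\sum_{v\in X}(1-2S_{av})+d\,[a\notin X]+2d\,\big|(X\cap\mathcal S(a))\setminus\{a\}\big|, \tag{8}$$
where brackets denote an indicator.

*Part 1.* On the simplex of row $a$, the function $F$ is $(1-2S_{aa}-d)\|u_a\|_2^2$ plus an affine function. Since $d\ge d^*\ge2$, it is strictly concave. Every local minimum is thus binary and sharp.

Suppose a cluster $C$ violates distinctness. Let $t=\max_i|C\cap\mathcal S_i|\ge2$, and take $a\in C$ in a view attaining this maximum. There are fewer than $m$ clusters, so some column is empty. Comparing with that column in (8) gives $-|C|+2d(t-1)<d$. Hence
$$d(2t-3)<|C|\le\sum_i\min(m_i,t)\le\tfrac t2d^*\le(2t-3)d^*,$$
which contradicts $d\ge d^*$.

*Part 2.* Let $C$ contain $\min(m_i,2)$ observations from each view. Set $S=1$ on $C\times C$ and on the diagonal, and $S=0$ elsewhere. Consider the infeasible partition into $C$ and singletons.

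For $a\in C$, the value (8) is at most $-d^*+2d<d$ in its own column, and at least $d$ in every other column. For $a\notin C$, it is $-1$ in its own column and at least $d$ elsewhere. The point is sharp.

*Part 3.* At a feasible point, the value (8) is at most $|C(a)|$ in the column of $a$. It is at least $d-|X|$ in any other column, with support $X$. The disjoint sets $C(a)$ and $X$ together contain at most $\min(m_i,2)$ observations from view $i$. Thus $|C(a)|+|X|\le d^*<d$, and the point is sharp. ∎

**Remark 1.** The main text of [1] defines $P_d$ without the factor $2$. With that normalization no value of $d$ suffices. Take views of sizes $2$ and $1$, let $S=\mathbf 1$, and place all observations in one column. The half-gradient is at most $d-3$ in that column and equals $d$ elsewhere, so this infeasible point is sharp.

## Appendix B: Theoretical Analysis

We first characterize the local minima of $G$. We then bound their error by a quantity that depends on the weights but not on the local minimum, and finally take its expectation. Throughout, $d\ge n^2$, $\theta=1-\eta=49/50$, and $\mu(X)=\sum_{v\in X}\mu_v$.

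**Lemma 2.** *For any weights in $[1,n]$, the local minima of $G$ on $\Delta$ are the binary points satisfying (7). All of them are feasible.*

*Proof.* On $\Delta$,
$$G(U)=\sum_{a\ne v}\mu_a\mu_v\big(1-2T_{av}+d(P_d)_{av}\big)\langle u_a,u_v\rangle+\eta\sum_a\mu_a^2\big(1-\|u_a\|_2^2\big).$$
This expression is strictly concave in each row. At a binary point, its derivative in $U_{al}$ is $2\mu_ac_a(X)-2\eta\mu_a^2U_{al}$, where $X$ is the support of column $l$. Lemma 1 gives the characterization.

Suppose a cluster $C$ has $t=\max_i|C\cap\mathcal S_i|\ge2$, and take $a\in C$ in a view attaining the maximum. Some column is empty, so (7) gives
$$2d(t-1)-\mu(C\setminus\{a\})\le c_a(C)<\eta\mu_a .$$
Therefore $2d(t-1)<\mu(C)\le tn^2\le2(t-1)n^2$, which contradicts $d\ge n^2$. ∎

Fix a feasible association matrix $A^*$. We call its clusters *objects*, and reserve the word *cluster* for those of a local minimum. Put $e_{av}=|T_{av}-A^*_{av}|$. This quantity vanishes when $a$ and $v$ share a view, including when $a=v$.

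For $a$ in an object $K$, define
$$f_{av}=\begin{cases}e_{av},&v\notin K,\\[2pt] \sum_{b\in\mathcal S(a)}e_{bv},&v\in K.\end{cases}$$
The second case charges $a$ for the false affinities of observations that could take its place in $K$. Note that $f_{av}\ge e_{av}$ and $f_{aa}=0$. Set
$$f_a=\sum_vf_{av},\qquad \Phi_K=\sum_{a\in K}f_a,\qquad W_a=\sum_v\mu_vf_{av}.$$
An object has at most one member in each view. Each entry $e_{bv}$ is therefore counted at most once under each case in the definition of $f$, and
$$\sum_K\Phi_K\le2\|T-A^*\|_1 . \tag{9}$$

For an object $K$, score a set $X$ by
$$h_K(X)=\mu(X\cap K)-\mu(X\setminus K).$$
The next lemma says that each member of $K$ occupies a cluster of nearly maximal score. This holds even when distinctness forbids some of its moves.

**Lemma 3.** *Let $U\in\mathcal L$ and $a\in K$. If $X$ is empty or is a cluster other than $C(a)$, then*
$$h_K(C(a))\ge h_K(X)+\theta\mu_a-2W_a .$$

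*Proof.* Let $g_a(X)=\sum_{v\in X}\mu_v(2T_{av}-1)$. Since $U$ is feasible, $c_a(C(a))=\mu_a-g_a(C(a))$. If the cluster $X$ does not meet $\mathcal S(a)$, then $c_a(X)=-g_a(X)$, and (7) gives
$$g_a(C(a))\ge g_a(X)+\theta\mu_a. \tag{10}$$
This also holds for $X=\emptyset$. Either an empty column exists, or all clusters are singletons and $g_a(C(a))=\mu_a$.

Split $W_a=W_a^{\rm in}+W_a^{\rm out}$ into the sums over $v\in K$ and over $v\notin K$. The number $2T_{av}-1$ equals $1-2e_{av}$ on $K$, and $-1+2e_{av}$ off $K$. Hence, for every set $X'$,
$$h_K(X')-2W_a^{\rm in}\le g_a(X')\le h_K(X')+2W_a^{\rm out}. \tag{11}$$
If $X$ does not meet $\mathcal S(a)$, the lemma follows from (10) and (11).

Otherwise, take $b\in X\cap\mathcal S(a)$. Then $b\ne a$, so $b\notin K$. Thus $T_{bv}=e_{bv}\le f_{av}$ for all $v\in K$. Applying (10) to $b$ and the empty set gives
$$0\le g_b(X)\le\mu(X\setminus K)+\sum_{v\in X\cap K}\mu_v(2f_{av}-1)\le-h_K(X)+2W_a^{\rm in}.$$
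Applying (10) to $a$ and the empty set, and then (11), gives
$$\theta\mu_a\le h_K(C(a))+2W_a^{\rm out}.$$
The sum of these two inequalities is the claim. ∎

**Lemma 4.** *In each object $K$, choose any member $p=p_K$, called its hub, and let*
$$Y_K=\{a\in K:\ \theta(\mu_a+\mu_p)\le2(W_a+W_p)\}.$$
*Then every $U\in\mathcal L$ satisfies*
$$\|UU^\top-A^*\|_F^2\le2\sum_K|K|\,\mu(Y_K)+4\sum_aW_a .$$

*Proof.* Define the set of *strays* of $K$ by
$$Z_K=\begin{cases}K\setminus C(p),&h_K(C(p))>0,\\ K,&h_K(C(p))\le0.\end{cases}$$

We first show that $Z_K\subseteq Y_K$. Let $a\in Z_K$. If $C(a)\ne C(p)$, apply Lemma 3 to $a$ with $X=C(p)$ and to $p$ with $X=C(a)$. Adding the results gives $a\in Y_K$. If $C(a)=C(p)$, then $h_K(C(p))\le0$. Lemma 3 with $X=\emptyset$ gives $\theta\mu_a\le2W_a$ and $\theta\mu_p\le2W_p$, so again $a\in Y_K$.

Two non-strays of the same object share a cluster. Non-strays of different objects do not, because two objects cannot each hold more than half of a cluster's weight. Every wrong entry of $UU^\top$ therefore involves a stray, and
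$$\|UU^\top-A^*\|_F^2\le2\sum_K\sum_{a\in Z_K}|C(a)\,\triangle\,K|. \tag{12}$$

Fix $a\in Z_K$ and write $C=C(a)$. By the definition of strays, $C\cap K\subseteq Z_K$. All weights are at least $1$, so Lemma 3 with $X=\emptyset$ gives
$$|C\setminus K|\le\mu(C\setminus K)\le\mu(C\cap K)+2W_a .$$
For the same reason, $X\mapsto\mu(X)-|X|$ is nonnegative and monotone. Hence
$$|C\,\triangle\,K|\le|K|+\mu(C\cap K)-|C\cap K|+2W_a\le|K|+\mu(Z_K)-|Z_K|+2W_a .$$
Summing over $a\in Z_K$ and using $|Z_K|\le|K|$, we obtain
$$\sum_{a\in Z_K}|C(a)\,\triangle\,K|\le|K|\,\mu(Z_K)+2\sum_{a\in K}W_a .$$
Substituting into (12) and using $Z_K\subseteq Y_K$ completes the proof. ∎

The distribution (4) enters only now. The hubs are used solely in the analysis, so they may depend on $A^*$.

**Lemma 5.** *For each object $K$, the hub can be chosen as a function of $\zeta$ so that*
$$\mathbb E\big[|K|\,\mu(Y_K)\big]\le100\,\Phi_K .$$

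*Proof.* Let $s=|K|$. If $\Phi_K\ge s^2/50$, any hub works, since $\mathbb E[s\,\mu(K)]\le2s^2\le100\,\Phi_K$. Assume from now on that $\Phi_K<s^2/50$.

*Choice of the hub.* For $a\in K$, we have $|\sum_vT_{av}-s|\le f_a$. Since $s\le n$, also $|r_a-s|\le f_a$. Let
$$Q=\{a\in K:f_a\le s/5\},\qquad N=|Q| .$$
Then $|K\setminus Q|\le5\Phi_K/s<s/10$, so $N>0.9s$. Moreover, $0.4s\le\beta_a\le0.6s$ for $a\in Q$.

Let $p$ maximize $\zeta_a$ over $Q$. Then $p$ is uniform on $Q$. Given $p$, the variable $\zeta_p$ has density $Nz^{N-1}$ on $[0,1]$. Therefore
$$\mathbb E[\mu_p^{-1}\mid p]\le\frac1{\beta_p}\int_0^1Nz^{N-1-\beta_p}\,dz=\frac1{\beta_p}+\frac1{N-\beta_p}\le\frac5s. \tag{13}$$
For the last step, the function $1/x+1/(0.9-x)$ is convex on $[0.4,0.6]$, with endpoint values $4.5$ and $5$.

Given $p$ and $\zeta_p$, the other variables $\zeta_v$ remain independent. They are uniform on $[0,\zeta_p]$ for $v\in Q$, and on $[0,1]$ otherwise. Since $\mu_v$ increases with $\zeta_v$, the other weights are conditionally independent with means at most $2$.

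*The weight of $Y_K$.* If $p\in Y_K$, then $\frac\theta2\mu_p\le W_p$. If $a\in Y_K\setminus\{p\}$, then, using $f_{aa}=f_{pp}=0$,
$$\frac\theta2\le\frac{W_a+W_p}{\mu_a+\mu_p}\le f_{ap}+f_{pa}+\frac1{\mu_p}\sum_{v\ne a,p}\mu_v(f_{av}+f_{pv}).$$
Multiplying by $\mu_a$ and summing gives
$$\frac\theta2\mu(Y_K)\le W_p+\sum_{a\in K\setminus\{p\}}\mu_a\Big(f_{ap}+f_{pa}+\frac1{\mu_p}\sum_{v\ne a,p}\mu_v(f_{av}+f_{pv})\Big).$$
In each product $\mu_a\mu_v/\mu_p$, the three indices are different. Taking the expectation given $(p,\zeta_p)$ and then using (13),
$$\frac\theta2\,\mathbb E[\mu(Y_K)\mid p]\le4f_p+2\sum_{a\in K}f_{ap}+\frac{20}s\,(\Phi_K+sf_p).$$
Since $p$ is uniform on $Q$, both $\mathbb Ef_p$ and $\mathbb E\sum_{a\in K}f_{ap}$ are at most $\Phi_K/N$. Hence
$$\frac\theta2\,\mathbb E\mu(Y_K)\le\Big(\frac{26}N+\frac{20}s\Big)\Phi_K\le\frac{49}s\,\Phi_K .$$
As $\theta/2=49/100$, the lemma follows. ∎

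**Proof of Theorem 2.** Part 1 is Lemma 2.

For part 2, choose the hubs as in Lemma 5. The bound in Lemma 4 does not depend on $U$, and $\mathbb EW_a\le2f_a$. Together with (9), this gives
$$\mathbb E\max_{U\in\mathcal L}\|UU^\top-A^*\|_F^2\le(200+8)\sum_K\Phi_K\le416\,\|T-A^*\|_1 .$$

For part 3, let $A^*$ be the association matrix of an optimal solution of (1). Within a view, $T$ and $A^*$ agree. For $a,v$ in different views, put $x=|S_{av}-A^*_{av}|$. By (3) and the inequality $(2x-1)^2\ge0$,
$$|T_{av}-A^*_{av}|\le\max\{0,\,2x-\tfrac12\}\le2x^2 .$$
Thus $\|T-A^*\|_1\le2\,\mathrm{OPT}$. Part 2, the triangle inequality and Minkowski's inequality now give
$$\Big(\mathbb E\max_{U\in\mathcal L}\|UU^\top-S\|_F^2\Big)^{1/2}\le\big(\sqrt{832}+1\big)\sqrt{\mathrm{OPT}}\le30\sqrt{\mathrm{OPT}}.\qquad∎$$
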